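# Lossless Speculative Decoding without Accessible Branches under a Bounded Likelihood Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical Speculative Decoding (HSD) avoids intractable joint distributions by working within *accessible branches*, the full next-token distributions along the draft. We ask whether the branches are needed at all. Suppose that the target can only score submitted tokens, and that we know a bound $R$ on the per-token ratio of target to draft probability. We give *Branch-Free Speculative Decoding (BSD)*, a lossless verifier that uses no residual distribution, vocabulary sum or target sample. With probability $1/R$ a round of BSD has exactly the law of a round of HSD, and otherwise it returns nothing. With drafts of length $\gamma$, it generates $T$ tokens in at most $R(\sqrt{\lceil T/\gamma\rceil}+\sqrt{\mathrm{KL}})^2$ expected target calls. Tokenwise rejection sampling needs at least $1+(R-1)T$. Given the tight bound at each prefix, BSD is optimal for every model pair among decoders that output only drafted tokens: exactly when $\gamma\ge T$, and within a factor of two otherwise. For large vocabularies, the factor $R$ cannot be improved in the worst case, even by scoring arbitrary sequences.

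## 1 Introduction

Speculative decoding (Leviathan et al., 2023; Chen et al., 2023) lets a cheap draft model $q$ propose tokens that a target model $p$ checks in one call. Verifying the draft jointly accepts more tokens than verifying it token by token (Sun et al., 2025). Zhou et al. (2026) trace the difficulty of joint verification to the need for probabilities of all possible continuations. Their HSD replaces these by the *accessible branches*, which hold the probabilities of every next token after each draft prefix.

A branch is not always accessible. A scoring service may return only the log-probabilities of the submitted text. A target defined by a value function may need a separate evaluation for each candidate token. HSD then loses both its acceptance probabilities and its resampling distribution. Rejection sampling still applies if the likelihood ratio is bounded, but it pays for that bound at every token. This leads to our question: **how fast can lossless decoding be if the verifier sees only the likelihood ratios along the draft?**

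The answer comes from the *capped prefix ratio* $r^*$ of Zhou et al. On the drafted path, HSD uses it only through $\min\{r^*,1\}$. We show that the discarded part, $(r^*-1)_+$, can replace the branch. If per-token ratios are at most $R$, it suffices to scan backward and stop at position $t$ with probability $(r^*_t-1)_+/(R-1)$. The last kept token then plays the part of HSD's correction token, although the draft model wrote it.

**Our contributions are the following:**

- We construct BSD and prove it lossless whenever a valid bound on per-token ratios is known. For a constant bound $R$, it makes exactly $R$ times as many expected calls as HSD (Theorems 3 and 4).
- We prove matching lower bounds. For unrestricted draft length, the optimum over decoders that output only drafted tokens is an explicit expected maximum, which BSD attains when its bound is tight (Theorem 5). On large vocabularies, the factor $R$ also binds algorithms that may score any sequence (Theorem 6).
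- We bound the error caused by an invalid ratio bound. We also show that reading only the offending tokens restores losslessness, which gives a family of verifiers with HSD at $R=1$ (Theorem 7).

## 2 Related Work

**Verification with Branches.** Tokenwise verification has an expected number of rejections equal to a sum of total variation distances (Yin et al., 2024). Block verification is optimal among valid single-draft verifiers (Sun et al., 2025), even with off-path information (Thomas et al., 2026). Soen et al. (2026) adapt it to diffusion models. These methods and HSD all sample a correction from a residual distribution. Our survival profiles are the node budgets of Thomas et al., and we borrow the backward scan from Sun et al. and Zhou et al.

**Sampling from Scores.** To our knowledge, the earlier lossless methods that need only our form of access are forms of rejection sampling. Rohatgi et al. (2025) analyze the token-level form, which takes about $RT$ queries, and the sequence-level form, which can take $R^T$ drafts. Token-level tests can also be run in parallel along a draft (Biloš et al., 2025). Backtracking and particle methods tolerate inexact scores, which we do not treat, but they take at least $T$ sequential steps (Rohatgi et al., 2025; Golowich et al., 2026). For one token, our lower bound is the known runtime bound for rejection samplers (Goc and Flamich, 2024).

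**Martingale Maxima.** Cutting a path at a maximum to change its law goes back to Williams (1974). Kersting and Memişoğlu (2004) extend this to Markov chains. Our two cost formulas are the maximal and predictable-maximal norms of a martingale (Garsia, 1973). Our KL estimate is an inequality of Harremoës (2008), whose short proof we include.

## 3 Revisiting Hierarchical Speculative Decoding

The vocabulary is finite, the output has $T$ tokens, and $q(z\mid x)>0$ for every prefix $x$ and token $z$. Write $p(x)$ and $q(x)$ for joint probabilities, and set
$$r(x)=\frac{p(x)}{q(x)},\qquad r(z\mid x)=\frac{p(z\mid x)}{q(z\mid x)}.$$
We write $x\preceq y$ if $x$ is a prefix of $y$, and $x^-$ for $x$ without its last token. We use $\mathrm{KL}$ for the divergence $\mathrm{KL}(p\|q)$ between the laws of all $T$ tokens.

A round starts from a committed prefix $u$, makes one target call, and appends a *block* $B$ of at most $\ell=\min\{\gamma,T-|u|\}$ tokens. When discussing a single round, we condition on $u$ and omit it. Along a draft $X$, define
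$$r_t=r(X_{1:t}),\qquad M_t=\max_{0\le j\le t}r_j,\qquad r^*_t=\frac{r_t}{M_{t-1}},$$
with $r_0=1$. The quantity $r^*_t$ is the capped prefix ratio.

HSD drafts $\ell-1$ tokens. Put $v_t=r_t/M_t$, which equals $\min\{r^*_t,1\}$ for $t\ge1$, and
$$J_t=\sum_z\big(v_t\,p(z\mid X_{1:t})-q(z\mid X_{1:t})\big)_+ .$$
With probability $v_{\ell-1}$, HSD accepts the whole draft and adds a target sample. Otherwise it scans backward and stops at $t$ with probability $J_t/(J_t+1-v_t)$, the ratio of its two capped branch divergences. It then adds a token drawn in proportion to the summands of $J_t$. Let $\tau$ be the number of draft tokens kept.

**Accept term.** We have $v_{t+1}=\min\{1,v_t\,r(X_{t+1}\mid X_{1:t})\}$, so $\mathbb E[v_{t+1}\mid X_{1:t}]=v_t-J_t$. Backward induction gives $P(\tau\ge t\mid X_{1:t})=v_t$. Thus $xz$ is drafted and kept with probability $q(x)\min\{q(z\mid x),v(x)p(z\mid x)\}$.

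**Resampling term.** Given $X_{1:t}=x$, the scan reaches $t$ with probability $1-v_t+J_t$. So $xz$ arises by resampling with probability $q(x)\big(v(x)p(z\mid x)-q(z\mid x)\big)_+$.

**Block distribution.** Adding the two terms gives
$$P(B\succeq xz)=\frac{p(xz)}{M(x)}\qquad(|x|<\ell).\tag{1}$$
For $|x|=\ell-1$, the same formula follows directly from the target sample.

These formulas coincide with those of block verification. The strict improvement over block verification stated in the appendix of Zhou et al. therefore cannot hold for them. We use "HSD" for the common rule.

## 4 Theoretical Foundations of Branch-Free Verification

### 4.1 Recovery of the Target from a Random Block

Call a random block *valid* if completing it with target samples yields the law $p$. The block may be empty.

**Definition 1 (Survival Profile).** A block $B$ has survival profile $g$ if $P(B\succeq xz)=p(xz)\,g(x)$ for all $|x|<\ell$ and all $z$.

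**Theorem 1 (Recovery).** *A block is valid if and only if it has a survival profile. A profile is nonincreasing along prefixes of positive target probability.* (Proof in Appendix A.)

The essential point is that $g(x)$ does not depend on $z$. Given that the block continues past $x$, its next token follows the target. By (1), HSD has profile $1/M$.

### 4.2 Capping One Step Ahead

HSD can raise its cap after seeing a large ratio, because resampling supplies the missing mass. Without resampling, the cap must rise before the token is drawn.

**Definition 2 (Envelope and Cap).** An *envelope* is a function with $R(x)\ge\max_z r(z\mid x)$ at every prefix. It is *tight* if equality holds everywhere. Its *cap* is
$$C(x)=\max_{y\preceq x}R(y)\,r(y).$$

Every envelope is at least $1$. For a constant envelope, $C=RM$.

**Theorem 2 (Profile Bound).** *Suppose that a valid block is always a prefix of one draft from $q$. Then its profile satisfies $g(x)\le 1/C(x)$ whenever $p(x)>0$, where $C$ is the cap of the tight envelope.* (Proof in Appendix A.)

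Attaining this bound might seem to require a normalizing sum at every position. The next section shows that each such sum is already determined by the drafted path.

## 5 Branch-Free Speculative Decoding

### 5.1 The Verification Rule

BSD drafts $\ell$ tokens. Scoring them involves the same $\ell$ target positions as a round of HSD. The verifier receives the drafted tokens' ratios and knows the envelope along the draft. Write $C_t=C(X_{1:t})$ and define
$$w_t=\frac{r_t}{C_{t-1}}\quad(1\le t\le\ell),\qquad s_t=\frac{r_t}{C_t}\quad(0\le t<\ell).$$
For $1\le t<\ell$ we have $0\le s_t\le w_t\le1$.

> **Acceptance Probability.** Set $h_\ell=w_\ell$ and $h_0=1$. For $1\le t<\ell$, set
> $$h_t=\frac{w_t-s_t}{1-s_t},\tag{2}$$
> with $h_t=0$ if $s_t=1$. For a constant envelope $R>1$, this is
> $$h_\ell=\frac{r^*_\ell}{R},\qquad h_t=\frac{(r^*_t-1)_+}{R-1}.\tag{3}$$

**Algorithm 1 (BSD).** Repeat until $T$ tokens are committed:

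1. Draw $X_{1:\ell}$ from $q$ after the committed prefix, and score it in one call.
2. For $t=\ell,\ell-1,\dots,0$, stop with probability $h_t$. Let $\tau$ be the stopping position.
3. Commit $B=X_{1:\tau}$, which may be empty.

BSD never retracts a committed token and carries no other state between rounds. Under (3), it can stop strictly inside the draft only where the prefix ratio sets a new record. These positions are the *unique capping indices* of Zhou et al.

**Theorem 3 (Lossless).** *For any envelope, a round of BSD has survival profile $1/C$. BSD terminates almost surely, and its output has law $p$.*

*Proof.* We show by backward induction that $P(\tau\ge t\mid X_{1:t})=w_t$ for $1\le t\le\ell$. The case $t=\ell$ is the definition of $h_\ell$. If the claim holds at $t+1$, then
$$P(\tau\ge t+1\mid X_{1:t})=\sum_z q(z\mid X_{1:t})\,\frac{r_t\,r(z\mid X_{1:t})}{C_t}=\frac{r_t}{C_t}=s_t .$$
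The branch sum has collapsed because $p(\cdot\mid X_{1:t})$ sums to one. Hence
$$P(\tau\ge t\mid X_{1:t})=s_t+(1-s_t)h_t=w_t .$$
It follows that $P(B\succeq xz)=q(xz)\,r(xz)/C(x)=p(xz)/C(x)$.

A round from $u$ is nonempty with probability $1/R(u)>0$, and empty rounds are repeated independently. The first nonempty block has profile $R(u)/C$, so it is valid by Theorem 1. By induction on the number of remaining tokens, the later rounds complete it with the target law. ∎

### 5.2 Computational Efficiency

Let $N$ be the total number of target calls. In this subsection and the next, $X\sim q$ is a full sequence of length $T$, ratios are measured from its start, and
$$U_t=R(X_{1:t})\,r(X_{1:t}).$$
Split $\{0,\dots,T-1\}$ into consecutive windows $W_1,\dots,W_n$ of $\gamma$ indices, where $n=\lceil T/\gamma\rceil$ and the last window may be shorter.

**Theorem 4 (Expected Number of Calls).** (Proof in Appendix B.)

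*(a) If $\gamma\ge T$, then for any envelope*
$$\mathbb E N_{\rm BSD}=\mathbb E_q\max_{0\le t<T}U_t,\qquad \mathbb E N_{\rm HSD}=\mathbb E_q\max_{0\le t<T}r_t .$$

*(b) For any $\gamma$ and any envelope, $\mathbb E N_{\rm BSD}\le\sum_k\mathbb E_q\max_{t\in W_k}U_t$.*

*(c) Let the envelope be a constant $R$. A BSD block is nonempty with probability $1/R$, and given this event it has the law of an HSD block. For any $\gamma$,*
$$\mathbb E N_{\rm BSD}=R\cdot\mathbb E N_{\rm HSD}\le R\Big(\sqrt{\lceil T/\gamma\rceil}+\sqrt{\mathrm{KL}}\Big)^2 .$$

The ratio bound thus enters as a single factor, instead of compounding along the draft.

**Bounded logit error.** Suppose that target and draft logits differ by at most $\epsilon$ everywhere. Then $R=e^{2\epsilon}$ is an envelope, and $\mathrm{KL}\le T\epsilon^2/2$ (Appendix B). For $\epsilon\le1$ and $\gamma\ge\epsilon^{-2}$, BSD makes $O(1+\epsilon^2T)$ expected calls. Tokenwise rejection sampling with this envelope makes at least $2\epsilon T$.

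**Multi-draft.** With a constant envelope, score $K$ independent drafts in one call and commit the first nonempty block. By (c), this is lossless and takes
$$\frac{\mathbb E N_{\rm HSD}}{1-(1-1/R)^K}$$
expected calls. For $K\ge R$, this is within a factor $e/(e-1)$ of single-draft HSD.

### 5.3 Optimality

Theorems 2 and 3 show that BSD with the tight envelope maximizes every $P(\tau\ge t)$ among valid verifiers that return a draft prefix. A stronger statement holds over the whole generation.

A *draft-only decoder* may know $p$ and $q$ completely, keep any state, and retract tokens. In each call it chooses a prefix and draws at most $\gamma$ fresh tokens after it from $q$. Each token of its final output must have been drawn, at that prefix, in some call.

**Theorem 5 (Instance Optimality).** *Fix any pair $(p,q)$ and use the tight envelope. If $\gamma\ge T$, every lossless draft-only decoder has*
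$$\mathbb E N\ge\mathbb E_q\max_{0\le t<T}U_t=\mathbb E N_{\rm BSD}.$$
*For any $\gamma$, every such decoder has $\mathbb E N\ge\frac12\,\mathbb E N_{\rm BSD}$.* (Proof in Appendix C.)

One might hope to do better by scoring carefully chosen sequences, or by guessing some tokens without scoring them. A *score-only algorithm* knows $q$ and $R$. In each call it submits any sequence and receives the ratios of its tokens. It has no other access to $p$, and its output is unrestricted.

**Theorem 6 (The Factor $R$ Is Necessary).** *Let $R>1$. Let $(p,q)$ have rational draft probabilities and satisfy $\max_z r(z\mid x)=R$ at every prefix. Put $\Lambda=\mathbb E_q\max_{t<T}r_t$.*

*For every $\epsilon>0$ there is an $m$ with the following property. Let the draft be uniform on $m$ tokens, and let $\mathcal P$ be the set of all targets with envelope $R$. Every score-only algorithm that is lossless on $\mathcal P$ makes at least $R\Lambda-\epsilon$ expected calls on some $p'\in\mathcal P$. The target $p'$ can be chosen so that its prefix ratios have the same law as those of $(p,q)$.* (Proof in Appendix C.)

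On this $p'$, with $\gamma\ge T$, HSD makes $\Lambda$ expected calls and BSD makes $R\Lambda$.

### 5.4 When the Envelope Fails

Now let $R(x)\ge1$ be any function. Define $C$ and $s_t$ as before, and use $w_t=\min\{1,r_t/C_{t-1}\}$ in the acceptance rule. The total mass above the proposed envelope is
$$\delta=\sum_{|x|<T}p(x)\sum_z\big(p(z\mid x)-R(x)\,q(z\mid x)\big)_+ .$$

This mass can be restored by an *overflow step*. For $0\le t<\ell$, put
$$j_t(z)=\big(s_t\,p(z\mid X_{1:t})-q(z\mid X_{1:t})\big)_+,\qquad \bar J_t=\sum_z j_t(z).$$
When the scan reaches $t$, it takes this step before testing $h_t$. With probability $\bar J_t/(1-s_t+\bar J_t)$, it returns $X_{1:t}z$ with $z$ drawn in proportion to $j_t$.

**Theorem 7 (Overflow).** (Proof in Appendix D.)

*(a) With the overflow step, the decoder is lossless and the formulas of Theorem 4 hold for any $R(\cdot)\ge1$. The step involves only tokens with $r(z\mid x)>R(x)$.*

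*(b) Without the step, the run can be coupled with the lossless run so that they differ with probability at most $\delta$. In particular, the output is within $\delta$ of $p$ in total variation.*

At $R\equiv1$, the interior $h_t$ vanish and the overflow step is HSD's resampling step. Raising $R$ shrinks the part of each branch that must be read, at a proportional cost in calls.

### 5.5 Illustrative Example

Let tokens be independent, with $p(\mathtt a)=q(\mathtt b)=2/3$ and $p(\mathtt b)=q(\mathtt a)=1/3$. Take $R=2$ and $\gamma=2$.

| Draft | Draft probability | $(r^*_1,r^*_2)$ | $h_2$ | $h_1$ |
|---|---|---|---|---|
| aa | 1/9 | (2, 2) | 1 | 1 |
| ab | 2/9 | (2, 1/2) | 1/4 | 1 |
| ba | 2/9 | (1/2, 1) | 1/2 | 0 |
| bb | 4/9 | (1/2, 1/4) | 1/8 | 0 |

The block is empty with probability $1/2$. Given that it is nonempty, it equals aa, ab, ba, bb or a with probabilities $2/9$, $1/9$, $2/9$, $1/9$ and $1/3$. This is exactly HSD's block law.

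HSD obtains the one-token block a by rejecting b and resampling. BSD obtains it by cutting the draft ab at its maximum. Completing this block with a target token gives $(4/9,2/9,2/9,1/9)$, the target law.

## 6 Exact Comparisons

We compare the methods analytically and report no language-model experiments. Derivations are in Appendix E.

**Tokenwise rejection sampling.** This baseline keeps each token with probability $r(z\mid x)/R$ and redrafts at the first rejection. With $\gamma\ge T$, it makes $1+(R-1)T$ expected calls. BSD never makes more in expectation.

**The backward scan is essential.** Consider independent, identically distributed tokens with maximal ratio $R>1$, and valid verifiers that return a draft prefix.

- A verifier that decides on each token without seeing later ones has $\mathbb E\tau<1/(R-1)$.
- A verifier that keeps a fixed-length block or nothing has $\mathbb E\tau\le1/(e\ln R)$.

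Now take two tokens, with $q(\mathtt a)=\eta$ and $p(\mathtt a)=2\eta$. Both kinds of verifier keep less than one token per call. BSD keeps $\gamma/2-o(1)$ as $\eta\to0$, so its advantage can be linear in the draft length.

**A symmetric family.** Let $p(\mathtt a)=q(\mathtt b)=(1+d)/2$ on two tokens, so the per-token total variation distance is $d$. The table gives tokens per call as $T\to\infty$, with $\gamma\ge T$.

| Method | Reads branches | Tokens per call | $d=1/3$ | $d=1/10$ |
|---|---|---|---|---|
| Tokenwise rejection | No | $(1-d)/(2d)$ | 1 | 4.5 |
| Tokenwise speculative decoding | Yes | $1/d$ | 3 | 10 |
| **BSD** | **No** | $(1-d)/(2d^2)$ | **3** | **45** |
| HSD | Yes | $(1+d)/(2d^2)$ | 6 | 55 |

For $d<1/3$, BSD without branches needs fewer calls than standard speculative decoding with them.

## 7 Conclusion

Under a known bound $R$ on per-token likelihood ratios, lossless joint verification needs only the ratios along the draft. Giving up the branches costs exactly a factor $R$ relative to HSD, and this factor is unavoidable for score-only algorithms in the worst case.

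The method is therefore useful when $R$ is moderate. For unrelated language models it may be very large, and computing the tight envelope may itself require the branch. Our lower bounds do not cover algorithms that can sample from the target. For $\gamma<T$, we determine the optimum over all draft-only decoders only within a factor of two.

## Appendix

### A Theoretical Foundation

**Proof of Theorem 1.** Suppose that $B$ has profile $g$. Set $g(\varnothing^-)=1$, and set $g(x)=0$ when $|x|=\ell$. Subtracting the probabilities of continuing past $x$ gives
$$P(B=x)=p(x)\big(g(x^-)-g(x)\big).\tag{A.1}$$
So $g$ is nonincreasing where $p>0$. For $|y|=\ell$, the completed block begins with $y$ with probability
$$\sum_{x\preceq y}P(B=x)\,p(y\mid x)=p(y)\sum_{x\preceq y}\big(g(x^-)-g(x)\big)=p(y).$$
Hence $B$ is valid.

Conversely, suppose that $B$ is valid. Then $P(B=y)=0$ whenever $p(y)=0$. For $|x|<\ell$,
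$$p(xz)=P(B\succeq xz)+\sum_{y\preceq x}P(B=y)\,p(xz\mid y).$$
Therefore $g(x)=1-\sum_{y\preceq x,\;p(y)>0}P(B=y)/p(y)$ is a profile. ∎

**Proof of Theorem 2.** Let $p(x)>0$ and $y\preceq x$. The block can begin with $yz$ only if the draft does, so $p(yz)g(y)\le q(yz)$. Choose $z$ to maximize $r(z\mid y)$. This gives $g(x)\le g(y)\le1/(R(y)r(y))$. Now minimize over $y$. ∎

### B Expected Number of Calls

For any decoder, let $a(u)$ be the expected number of calls whose draft starts at $u$. Put $c(u)=a(u)/q(u)$ and $c_t=c(X_{1:t})$. Then
$$\mathbb E N=\sum_{|u|<T}a(u)=\mathbb E_q\sum_{t=0}^{T-1}c_t .\tag{A.2}$$

**Lemma 1 (Renewal Identity).** *For BSD, $c_t=0$ if $r_t=0$. If $r_t>0$, then*
$$\sum_{i=\max\{0,\,t-\gamma+1\}}^{t}\frac{c_i}{\max_{i\le j\le t}U_j}=1.\tag{A.3}$$
*The same holds for HSD with $r_j$ in place of $U_j$.*

*Proof.* Prefixes of target probability zero are never committed, which gives the first claim.

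Let $x=X_{1:t}$ and choose $z$ with $p(xz)>0$. The output begins with $xz$ exactly when some round commits this last token after $x$, and at most one round can do so. Consider a round from $u=X_{1:i}$ with $t-i<\gamma$. Its cap at $x$ is $\max_{i\le j\le t}U_j/r(u)$. By Theorem 3, it commits through $xz$ with probability
$$\frac{p(xz\mid u)\,r(u)}{\max_{i\le j\le t}U_j}=\frac{p(xz)}{q(u)\max_{i\le j\le t}U_j}.$$
Multiply by $a(u)$ and sum over $u$. By losslessness, the sum equals $p(xz)$. For HSD, use (1) instead of Theorem 3. ∎

**Lemma 2 (Maximal Inequality; Harremoës, 2008).** *Consider a pair of laws on $k$ tokens with divergence $D=\mathrm{KL}(p\|q)$, and let $\lambda=\mathbb E_qM_k$. Then*
$$\lambda=1+\mathbb E_p\sum_{t=1}^k\Big(1-\frac{M_{t-1}}{M_t}\Big)\le1+D+\sqrt{2D}.\tag{A.4}$$

*Proof.* We have $M_t-M_{t-1}=r_t(1-M_{t-1}/M_t)$, because $M_t=r_t$ whenever the maximum increases. Summing and changing measure gives the equality.

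By $1-y\le-\ln y$ and Jensen's inequality,
$$\lambda\le1+\mathbb E_p\ln M_k=1+D+\mathbb E_p\ln\frac{M_k}{r_k}\le1+D+\ln\lambda .$$
The function $y-1-\ln y$ is strictly increasing on $[1,\infty)$. At $y=1+D+\sqrt{2D}\le e^{\sqrt{2D}}$, its value is at least $D$. This proves the inequality. ∎

**Proof of Theorem 4.**

(a) Let $\bar U_t=\max_{j\le t}U_j$ and $\bar U_{-1}=0$. For $\gamma\ge T$, the values $c_t=\bar U_t-\bar U_{t-1}$ solve (A.3). Indeed, if $c_i>0$ then $U_i=\bar U_i$, so the corresponding denominator is $\bar U_t$. The system is triangular with nonzero diagonal, so this is its only solution. These values also vanish where $r_t=0$. Now apply (A.2). The proof for HSD is identical.

(b) Fix a path and a window $W$. If $r_t=0$ throughout $W$, all $c_t$ in $W$ vanish. Otherwise, let $t$ be the last index of $W$ with $r_t>0$. Every $i\in W$ with $c_i>0$ appears in (A.3), with a denominator at most $\max_WU$. Hence $\sum_{i\in W}c_i\le\max_WU$. Sum over windows and apply (A.2).

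(c) The profiles of BSD and HSD are $1/(RM)$ and $1/M$. By (A.1), every nonempty block is exactly $R$ times less likely under BSD. This proves the statement about block laws. Each HSD round therefore corresponds to a geometric number of BSD rounds with mean $R$.

For the bound, apply (b) with $U_t=Rr_t$. Condition on the prefix at the first index of $W_k$. Let $D_k$ be the conditional divergence of the tokens from there to the window's last index. Changing measure on that prefix and applying Lemma 2 gives
$$\mathbb E_q\max_{t\in W_k}r_t\le\mathbb E_p\big[1+D_k+\sqrt{2D_k}\big].$$
The chain rule gives $\sum_k\mathbb E_pD_k\le\mathrm{KL}$. By Cauchy–Schwarz, the sum over windows is at most
$$n+\mathrm{KL}+\sqrt{2n\,\mathrm{KL}}\le(\sqrt n+\sqrt{\mathrm{KL}})^2 .\qquad∎$$

**Bounded logit error.** At any prefix, $p\propto qe^f$ with $|f|\le\epsilon$, so $p/q\le e^{2\epsilon}$. Let $\psi(\theta)=\ln\mathbb E_qe^{\theta f}$. Its second derivative is a variance of $f$, hence at most $\epsilon^2$. The per-token divergence is
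$$\psi'(1)-\psi(1)=\int_0^1\theta\,\psi''(\theta)\,d\theta\le\epsilon^2/2 .$$

### C Lower Bounds

**Proof of Theorem 5.** The output can begin with $xz$ only if $z$ was drawn at $x$. The probability of this event is at most the expected number of such draws. Since drafts are fresh,
$$p(xz)\le\sum_{u\preceq x,\;|x|-|u|<\gamma}a(u)\,q(xz\mid u).$$
Divide by $q(xz)$ and maximize over $z$. Along every path, this gives
$$\sum_{i=\max\{0,\,t-\gamma+1\}}^{t}c_i\ge U_t\qquad(0\le t<T).\tag{A.5}$$

If $\gamma\ge T$, then $\sum_ic_i\ge\max_tU_t$. Equation (A.2) and Theorem 4(a) give the first claim.

For general $\gamma$, choose a maximizer of $U$ in each even-numbered window. The corresponding index ranges in (A.5) are disjoint, so
$$\sum_ic_i\ge\sum_{k\text{ even}}\max_{W_k}U .$$
The same holds for odd windows. Average the two inequalities, then use (A.2) and Theorem 4(b). ∎

**Proof of Theorem 6.** Let $m$ be a large multiple of the denominators of all $q(z\mid x)$, and let $k=\lfloor\sqrt m\rfloor$.

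*The instances.* Assign to each node $\xi$ of the $m$-ary tree a *type*, which is a prefix of the original model. The root has type $\varnothing$. If $\xi$ has type $x$, give type $xz$ to exactly $m\,q(z\mid x)$ of its children. Choose this assignment uniformly at random, independently at each node given its type. Give a child of type $xz$ the conditional target probability $r(z\mid x)/m$.

Each resulting target $p'$ belongs to $\mathcal P$. The type of a full sequence has law $q$ under the uniform draft and law $p$ under $p'$. A node of type $x$ has prefix ratio $r(x)$. So the prefix ratios have the required law.

Call a node *seen* if it is the root or a prefix of a submitted sequence.

*Step 1: an output produced within $k$ calls has been seen.* Otherwise, some transcript of positive probability has at most $k$ calls and ends with an unseen output $Y$. Let $\xi$ be the longest seen prefix of $Y$, and let $\xi i$ be the next prefix.

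At most $k$ children of $\xi$ have been seen. The unseen children other than $\xi i$ can receive additional conditional probability at least
$$(m-k-1)R/m-1$$
without violating the envelope. For large $m$, this exceeds $R/m$. We can therefore move all the probability of $\xi i$ to them.

The modified target lies in $\mathcal P$ and gives the same answers on this transcript. The algorithm then outputs $Y$ with positive probability, although its target probability is zero. This contradicts losslessness.

*Step 2: counting seen nodes.* Take expectations over both the algorithm and the random assignment, and consider only the first $k$ calls. Define:

- $a(x)$, the expected number of calls that reveal a new node and whose longest previously seen prefix has type $x$;
- $b(x)$, the expected number of seen nonroot nodes of type $x$, so that $b(\varnothing)=0$.

Reveal the types along each submitted sequence one at a time. Given everything revealed earlier, a new child of a type-$x$ node has type $xz$ with probability at most $\kappa\,q(z\mid x)$, where $\kappa=m/(m-k)$. This holds because the assignment to unseen children is exchangeable.

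The parent of a new node is either the call's longest previously seen prefix or was itself just revealed. Hence
$$b(xz)\le\kappa\,q(z\mid x)\big(a(x)+b(x)\big).$$
With $c=a/q$, induction gives
$$b(xz)\le\kappa^T\,q(xz)\sum_{u\preceq x}c(u).\tag{A.6}$$

*Step 3: conclusion.* We may assume $\mathbb EN\le R\Lambda$, since otherwise there is nothing to prove. The output's type has law $p$. Step 1 and Markov's inequality give
$$b(xz)\ge p(xz)-R\Lambda/k .$$
Let $q_{\min}>0$ be the least $q$-probability of a full sequence. Choose $z$ with $r(z\mid x)=R$. Then (A.6) yields
$$\sum_{u\preceq x}c(u)\ge\kappa^{-T}\Big(R\,r(x)-\frac{R\Lambda}{k\,q_{\min}}\Big).$$
Maximize along each path and average under $q$:
$$\mathbb EN\ge\sum_ua(u)\ge\kappa^{-T}R\Lambda\Big(1-\frac1{k\,q_{\min}}\Big).$$
The right side does not depend on the algorithm and tends to $R\Lambda$ as $m\to\infty$. Some assignment has expected cost at least the average. ∎

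### D Losslessness with Overflow

**Proof of Theorem 7.**

(a) Since $C_t\ge C_{t-1}$ and $C_t\ge r_t$, we still have $s_t\le w_t\le1$ for $1\le t<\ell$. We show by backward induction that, given $X_{1:t}$, the scan ends at position $t$ or later with probability $w_t$. This holds at $t=\ell$.

If it holds at $t+1$, then given $X_{1:t}$ the scan ends after $t$ with probability
$$\sum_z\min\{q(z\mid X_{1:t}),\,s_t\,p(z\mid X_{1:t})\}=s_t-\bar J_t .$$
It therefore reaches $t$ with probability $1-s_t+\bar J_t$, and the overflow step returns token $z$ with probability $j_t(z)$. For $t\ge1$, the probability of ending at $t$ or later is $s_t+(1-s_t)h_t=w_t$, as required.

For $0\le|x|<\ell$, adding the drafted and overflow contributions gives
$$P(B\succeq xz)=q(x)\,s(x)\,p(z\mid x)=\frac{p(xz)}{C(x)} .$$
Losslessness and the proof of Theorem 4 use only this profile. Finally, $s(x)\le1/R(x)$, so $j_t(z)>0$ requires $r(z\mid x)>R(x)$.

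(b) Couple the two decoders using the same drafts and the same tests of $h_t$. They agree until an overflow token is returned.

Fix $xz$ with $p(xz)>0$. Among the rounds that commit $z$ after $x$, from any given starting prefix, the fraction that do so by overflow is
$$\Big(1-\frac{q(z\mid x)}{s(x)\,p(z\mid x)}\Big)_+\le\Big(1-\frac{R(x)\,q(z\mid x)}{p(z\mid x)}\Big)_+ .$$
The lossless decoder commits $z$ after $x$ with total probability $p(xz)$. Its expected number of overflow tokens is therefore at most $\delta$, which bounds the probability that the runs differ.

The decoder without overflow terminates almost surely. It commits only prefixes of positive target probability, and from each of these it accepts a whole draft with positive probability. ∎

### E Derivation of the Comparisons

**Tokenwise rejection.** Each position is rejected a geometric number of times with mean $R-1$, and every rejection causes a new call. This gives $1+(R-1)T$ calls for $\gamma\ge T$, and shorter drafts can only add calls.

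For BSD, $M_t\le RM_{t-1}$. Theorem 4 and (A.4) give, for $\gamma\ge T$,
$$\mathbb EN_{\rm BSD}\le R\big(1+(T-1)(1-1/R)\big)=1+(R-1)T .$$

**Forward verifiers.** A valid verifier that returns a draft prefix has $P(\tau\ge t\mid X_{1:t}=x)=r(x)g(x^-)$. If the event $\{\tau\ge t\}$ does not depend on later tokens, then
$$r(xz)\,g(x)\le r(x)\,g(x^-).$$
Choosing the token of ratio $R$ gives $g(x)\le g(x^-)/R$ wherever $p(x)>0$. Hence $P(\tau\ge t)\le R^{-t}$ and $\mathbb E\tau<1/(R-1)$.

**Fixed blocks.** If $\tau\in\{0,k\}$, then (A.1) makes $g$ constant on prefixes of positive target probability shorter than $k$. Apply Theorem 2 along the path that repeats the token of ratio $R$. It gives $g\le R^{-k}$, so
$$\mathbb E\tau\le kR^{-k}\le\frac1{e\ln R}.$$

**Rare token.** Here $R=2$, and for $\ell=\gamma$ Theorem 3 gives
$$\mathbb E\tau=\frac12\sum_{t=0}^{\gamma-1}\mathbb E_p\frac1{M_t}.$$
We have $M_t=1$ until token a appears. For fixed $\gamma$, the sum therefore tends to $\gamma$ as $\eta\to0$.

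**Symmetric family.** Here $R=(1+d)/(1-d)$ and $r_t=R^{S_t}$, where $S$ is a walk with steps $\pm1$ and drift $d$ under $p$. Each new maximum multiplies $M$ by exactly $R$. By (A.4),
$$\mathbb EN_{\rm HSD}=1+(1-1/R)\,\mathbb E_p\max_{t<T}S_t .$$
The strong law and bounded convergence give $T^{-1}\mathbb E_p\max_{t<T}S_t\to d$. So HSD uses $2d^2/(1+d)$ calls per token, and BSD uses $R$ times as many, namely $2d^2/(1-d)$.

Tokenwise speculative decoding rejects each position with probability $d$. Tokenwise rejection sampling uses $R-1=2d/(1-d)$ calls per token. Taking reciprocals gives the table.
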